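\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Pa}{\mathtt{Pa}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\nmax}{\overline{\nu}^{\max}_1(G^*)}

\title{Search on weighted causal DAGs has competitive ratio $\log_2 n \pm \cO(1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observational data determines a causal DAG only up to its Markov equivalence class, and the experiments that orient the remaining edges can differ widely in price.
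For adaptive interventions with vertex costs, Choo and Shiragur proposed to measure a search algorithm against the largest verification cost in the class, and they came within a factor $\cO(\log^2 n)$ of it on $n$ vertices.
We determine the best possible ratio \emph{up to an additive constant}.
A deterministic polynomial time algorithm achieves ratio $\lceil \log_2 n \rceil + 7$, whereas on a path even randomized algorithms cannot beat $\lfloor \log_2 n \rfloor - 2$.
For interventions of size at most $k$ under the generalized cost objective, we obtain ratio $\log_2 n + \cO(\log(k+1))$.
Our main tool is a halving lemma for chordal graphs, which makes each verification of a well-chosen guess as effective as one step of binary search.
\end{abstract}

\section{Introduction}

Finding out which variables cause which is a basic task in genetics, medicine and economics.
In its usual mathematical form, one has to identify a directed acyclic graph (DAG) $G^*$ on $n$ variables.
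Without parametric assumptions, observation reveals at best the Markov equivalence class $[G^*]$ \cite{VP90}, and singling out $G^*$ within this class takes interventions.

Interventions can be fixed in advance \cite{HEH13,KDV17,LKDV18} or chosen adaptively in the light of earlier outcomes \cite{SKDV15,SMG20,CSB22}.
The difference can be exponential: on a path, adaptivity replaces a linear number of single-vertex experiments by a binary search.
Since some variables are much harder to manipulate than others, one would like to keep this advantage when each vertex has its own cost.

\paragraph{Problem setup}
We are given $[G^*]$ and nonnegative vertex costs, and we must recover $G^*$ by adaptive interventions of small total cost.
We assume causal sufficiency, faithfulness, and ideal interventions with unlimited samples.

The \emph{verification cost} $\overline{\nu}_1(G)$ is the least cost of single-vertex interventions that confirm $G$ when $G$ is the truth.
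With unit costs, search is possible at cost $\cO(\log n \cdot \overline{\nu}_1(G^*))$ \cite{CSB22}.
Choo and Shiragur \cite{CS23} showed that general costs can force a ratio of $\Omega(n)$ against $\overline{\nu}_1(G^*)$, and they introduced the benchmark
\[
\nmax = \max_{G \in [G^*]} \overline{\nu}_1(G),
\]
which every search algorithm must pay on some member of the class.
Their main theorem is an algorithm of cost $\cO(\log^2 n \cdot \nmax)$.
They asked for the optimal ratio, which their work places between $\Omega(\log n)$ and $\cO(\log^2 n)$.
We show that, up to an additive constant, no graph and no choice of costs has a worse ratio than the unit-cost path.

\paragraph{Contributions}
\begin{enumerate}
\item We give a deterministic polynomial time algorithm of cost at most $(\lceil \log_2 n \rceil + 7) \cdot \nmax$. The ratio is within an additive $10$ of the best possible, even for randomized algorithms.
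\item For interventions of size at most $k$ and the generalized cost objective, we lower the ratio $\cO(\log n \cdot (\log n + \log k))$ of \cite{CS23} to $\log_2 n + \cO(\log(k+1))$. In polynomial time we lose a further factor $1+\varepsilon$.
\item We show that the benchmark itself is NP-hard to compute, which addresses another question of \cite{CS23}.
\end{enumerate}

\paragraph{Outline of paper}
Section~\ref{sec:prelim} fixes notation and reviews earlier work.
Section~\ref{sec:results} states the theorems, and Section~\ref{sec:techniques} presents the algorithm and the lemmas behind it.
The appendices contain the facts we use about chordal graphs and all proofs.

\section{Preliminaries}
\label{sec:prelim}

All logarithms are to base $2$, and all numerical inputs are nonnegative rationals.
For a function $w$ on vertices, $w(U) = \sum_{v \in U} w(v)$.

\subsection{Graph preliminaries}

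Let $H$ be an undirected graph.
We write $u \sim v$ for adjacency and $N(C)$ for the set of vertices outside $C$ with a neighbor in $C$.
We identify edges, cliques and components with their vertex sets, so a set \emph{contains} an edge if it contains both endpoints.
A vertex is \emph{complete} to a set if it is adjacent to all its members.
A component $C$ of $H - S$ is \emph{full} if $N(C) = S$, and $S$ is a \emph{minimal separator} if $H-S$ has at least two full components.
The graph is \emph{chordal} if it has no induced cycle of length four or more.

A set $R$ is \emph{convex} if it contains every induced path between two of its vertices.
This is the monophonic convexity of \cite{FJ86}.
Equivalently, $N(C)$ is a clique for every component $C$ of $H - R$.
If $R$ is convex in $H$, then $R \cap U$ is convex in the induced subgraph $H[U]$.
In a connected graph, nonempty convex sets are connected.

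In a DAG, $\Pa(v)$ is the set of parents of $v$, and a \emph{v-structure} is a triple $u \to v \gets u'$ with $u \not\sim u'$.
The class $[G]$ consists of the DAGs with the same skeleton and v-structures as $G$.
A \emph{moral orientation} of $H$ is an acyclic orientation without v-structures.
If $H$ is connected, it has a unique source.
An arc $u \to v$ is a \emph{covered edge} if $\Pa(v) = \Pa(u) \cup \{u\}$.
At most one covered edge enters each vertex, so the covered edges of a DAG form a forest.

\subsection{Interventions and verifying sets}

An \emph{intervention} is a vertex set $X$, called \emph{atomic} if $|X| = 1$.
It \emph{separates} an edge if it contains exactly one endpoint.
What is known after a set $\cI$ of interventions is described by the \emph{interventional essential graph} $\cE_{\cI}(G^*)$.
It has the skeleton of $G^*$, and an edge is oriented when all DAGs consistent with the outcomes agree on its direction.
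We write $\cE(G^*)$ when $\cI$ is empty.
The \emph{chain components} are the connected components of the unoriented edges.
These graphs can be updated in polynomial time, and they have the following structure.

\begin{theorem}[{\cite[Proposition 16 and Theorem 18]{HB12}}]
\label{thm:hb}
For every $\cI$, the following hold in $\cE_{\cI}(G^*)$.
\begin{enumerate}
\item Each chain component induces an undirected chordal graph, and all its vertices have the same parents outside it.
\item Every edge separated by a member of $\cI$ is oriented.
\item Giving each chain component any moral orientation yields a DAG in $[G^*]$, and $G^*$ arises in this way.
\end{enumerate}
\end{theorem}

We call the operation in the third item \emph{patching}.
By the first item, a covered edge of the orientation chosen for a component stays covered in the patched DAG.

A set $\cI$ is a \emph{verifying set} for $G$ if $\cE_{\cI}(G) = G$.

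\begin{theorem}[{\cite[Theorem 9]{CSB22}}]
\label{thm:covered}
$\cI$ is a verifying set for $G$ if and only if every covered edge of $G$ is separated by some member of $\cI$.
\end{theorem}

Given vertex weights $w$, let $w(\cI) = \sum_{X \in \cI} w(X)$.
By Theorem~\ref{thm:covered}, $\overline{\nu}_1(G)$ is the minimum weight of a vertex cover of a forest, so an optimal atomic verifying set can be found in polynomial time.
For $\alpha, \beta \geq 0$ and $1 \le k \le n$, the \emph{generalized cost} and its benchmark \cite{CS23} are
\[
\cost(\cI) = \alpha \cdot w(\cI) + \beta \cdot |\cI|,
\qquad
\OPT_k = \max_{G \in [G^*]} \; \min_{\cI} \; \cost(\cI),
\]
where the minimum is over verifying sets for $G$ whose members have size at most $k$.

Throughout, $r$ is the largest number of maximal cliques in a chain component of $\cE(G^*)$.
Chordality gives $r \leq n$.

\subsection{Related work}

The closest work is \cite{CS23}.
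Like the unweighted algorithm of \cite{CSB22}, it recurses on balanced clique separators \cite{GRE84}.
Its second logarithm comes from an inner search that avoids the costliest vertex of a separator.
Choo, Shiragur and Uhler \cite{CSU24} later obtained polylogarithmic guarantees in the broader model of off-target interventions.
We know of no published improvement on the $\cO(\log^2 n)$ ratio.
Vertex costs in non-adaptive designs are studied in \cite{KDV17,LKDV18}.

Choo, Gouleakis and Bhattacharyya \cite{CGB23} start a search by verifying a DAG supplied as advice.
They also prove that, with unit costs, verification costs within one class differ by a factor of at most $2$.

Testing a hypothesis chosen so that every outcome halves some count is a classical idea in query learning \cite{Ang88,Lit88}.
Heged\H{u}s \cite{Heg95} carries out each test by querying a specifying set, which plays the role of our verifying sets.
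That scheme does not give our bound directly: $\log |[G^*]|$ can be of order $n \log n$, and a majority vote over $[G^*]$ need not be a member of $[G^*]$.
Monophonic convexity has also been used in learning, for classifying the vertices of a graph \cite{BET24}.

\section{Results}
\label{sec:results}

We begin with the limit on what can be achieved.
The path is the known example for an $\Omega(\log n)$ bound \cite{CSB22}, and we only make the constants explicit.

\begin{proposition}
\label{prop:lower}
Let $\cE(G^*)$ be an undirected path on $n \geq 2$ vertices of unit weight, so that $\nmax = 1$.
With atomic interventions, every deterministic search algorithm pays at least $\lfloor \log n \rfloor$ on some DAG in the class.
Every randomized one pays at least $\lfloor \log n \rfloor - 2$ in expectation on some DAG in the class.
\end{proposition}

Our main theorem matches this bound for all graphs and all weights.

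\begin{theorem}
\label{thm:main}
Given $\cE(G^*)$ and vertex weights $w$, Algorithm~\ref{alg:search} deterministically and in polynomial time performs a set $\cI$ of atomic interventions with $\cE_{\cI}(G^*) = G^*$ and
\[
w(\cI) \;\leq\; (\lceil \log r \rceil + 7) \cdot \nmax \;\leq\; (\lceil \log n \rceil + 7) \cdot \nmax .
\]
The interventions come in $\lceil \log r \rceil + 4$ batches, with no adaptivity inside a batch.
\end{theorem}

Applied to the weights $\alpha w + \beta$, Theorem~\ref{thm:main} gives the same ratio for the generalized cost when $k = 1$.
Larger interventions add a term that depends only on $k$.

\begin{theorem}
\label{thm:general}
For all $\alpha, \beta \geq 0$ and $k \geq 1$, a deterministic adaptive algorithm recovers $G^*$ using a set $\cI$ of interventions of size at most $k$ with
\[
\cost(\cI) \leq \bigl( \lceil \log r \rceil + 1 + 9 \lceil \log(k+1) \rceil \bigr) \cdot \OPT_k .
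\]
For every fixed $\varepsilon > 0$, a polynomial time version pays at most $1 + \varepsilon$ times this bound.
\end{theorem}

This ratio is $\cO(\log n)$ for every $k$.
For $k = n^{o(1)}$ it is at most $(1+o(1)) \log n$, which is optimal whenever $\alpha > 0$.
Indeed, give all vertices of a path weight $W$.
An intervention $X$ reveals no more than the $|X|$ atomic interventions on its members, so search costs at least $\alpha W (\lfloor \log n \rfloor - 2)$.
On the other hand $\OPT_k \leq \alpha W + \beta$, and $W$ can be arbitrarily large.

\medskip\noindent
\textbf{Does the algorithm need to know the benchmark?}\\
It does not, because each batch is charged to the verification cost of an explicit member of $[G^*]$.
This matters in view of the following observation.

\begin{proposition}
\label{prop:hard}
Computing $\nmax$ is NP-hard for weights written in binary, even if $\cE(G^*)$ is a complete graph.
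\end{proposition}

\section{Techniques}
\label{sec:techniques}

The algorithm repeatedly guesses a DAG $G \in [G^*]$ and performs a cheapest verifying set of $G$.
This costs at most $\nmax$.
Whether or not the guess is right, no chain component contains a covered edge of $G$ afterwards.
To reach leading constant $1$, we need a quantity of size $\cO(n)$ that each such step cuts in half.

\subsection{Halving with one verification}

The number of vertices is not such a quantity.
Join a clique of size $2h$ to a large independent set, with unit weights.
The benchmark is $h$, but an adversary can keep almost all vertices in one chain component until $2h$ interventions have been made.
To find something better to count, we first describe what a chain component can look like.

\begin{lemma}
\label{lem:shape}
Let $H$ be a chain component at some time, and let $Z \subseteq H$ be a chain component at the same or a later time.
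Let $P$ be the set of parents of $Z$ in $H \setminus Z$.
Then $P$ is a clique, every vertex of $P$ is complete to $Z$, and $Z \cup P$ is convex in $H$.
\end{lemma}

The objects we count constrain both $P$ and $Z \cup P$.

\begin{definition}[Mark]
A \emph{mark} in a graph $H$ is a pair $(S,e)$ of a vertex set $S$ and an edge $e$ such that $S \cup e$ is a clique.
For vertex sets $P \subseteq R$, the mark \emph{survives in $(P,R)$} if $P \subseteq S \subseteq R$ and $e \subseteq R \setminus P$.
\end{definition}

\begin{lemma}[Halving lemma]
\label{lem:halving}
Given a connected chordal graph $H$ and a multiset $\cM$ of marks, one can find in polynomial time a moral orientation $D$ of $H$ with the following property.
If $R$ is convex, $P \subseteq R$, and $R \setminus P$ contains no covered edge of $D$, then at most $|\cM|/2$ marks survive in $(P,R)$.
\end{lemma}

The lemma does not mention costs, and \emph{every} verifying set of $D$ achieves the halving.

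To prove it, we let $B$ be the set of vertices that belong to $S$ for a majority of the marks.
If a majority survives, then $P \subseteq B \subseteq R$.
Placing the clique $B$ first in $D$ therefore leaves a problem about convex sets alone.
We solve that problem by projecting the marks onto a central clique and ordering this clique so that any subset with more than half of the projected mass contains two consecutive vertices.
Decreasing order almost works, except that a subset may contain the first, third, fifth, \ldots\ vertices.
We remove this excess exactly, by halving part of the first vertex's mass recursively and applying the intermediate value theorem.

\subsection{A competitive adaptive search algorithm}

Next we need few marks, chosen so that a component in which none survives is shallow.

\begin{definition}[Layering]
A \emph{layering} of a connected chordal graph $Z$ is a chain of convex sets $\emptyset = A_0 \subseteq A_1 \subseteq A_2 \subseteq A_3 = Z$ such that $N(C) \cup (A_{j+1} \cap C)$ is a clique for every $j \le 2$ and every component $C$ of $Z - A_j$.
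\end{definition}

Let $Z$ be a current chain component, contained in the chain component $H$ of $\cE(G^*)$.
We write $P_Z$ for the set of its parents in $H \setminus Z$.
A mark in $H$ is \emph{live in $Z$} if it survives in $(P_Z, Z \cup P_Z)$.

\begin{lemma}
\label{lem:marks}
For each chain component $H$ of $\cE(G^*)$, one can find in polynomial time a set $\cM_H$ of at most $2(r-1)$ marks with the following property.
If no mark of $\cM_H$ is live in a current chain component $Z \subseteq H$, then $Z$ has a layering, which can be found in polynomial time.
\end{lemma}

We use at most two marks per minimal separator, read off from a lexicographic breadth-first search.
Each of the three layers can then be cleared for twice the benchmark.
The proof orders cliques by decreasing weight, an idea taken from the lower bound on the benchmark in \cite{CS23}.

\begin{lemma}
\label{lem:layer}
Suppose that at some time every chain component $Z$ is given a layering $(A_j(Z))_j$.
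Let $j \leq 2$, and suppose that by now all edges inside the sets $A_j(Z)$ are oriented.
Then one can find in polynomial time a vertex set $U$ with $w(U) \leq 2 \nmax$ that meets every unoriented edge inside the sets $A_{j+1}(Z)$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Weighted adaptive search by repeated verification.}
\label{alg:search}
\begin{algorithmic}[1]
\Statex \textbf{Input}: Essential graph $\cE(G^*)$ and vertex weights $w$.
\State Compute $\cM_H$ for each chain component $H$ of $\cE(G^*)$ (Lemma~\ref{lem:marks}).
\For{$\lceil \log r \rceil + 1$ rounds}
  \For{each current chain component $Z$}
    \State Orient $Z$ by Lemma~\ref{lem:halving}, using one mark $(S \setminus P_Z, e)$ for each mark $(S,e)$ live in $Z$.
  \EndFor
  \State Patch these orientations into a guess $G \in [G^*]$.
  \State Perform a cheapest verifying set of $G$, and update the essential graph. \label{line:verify}
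\EndFor
\State Compute a layering of each current chain component (Lemma~\ref{lem:marks}).
\For{$j = 0,1,2$}
  \State Intervene on each vertex of the set $U$ of Lemma~\ref{lem:layer}, and update the essential graph. \label{line:layer}
\EndFor
\end{algorithmic}
\end{algorithm}

The first loop of Algorithm~\ref{alg:search} eliminates all marks for at most $\lceil \log r \rceil + 1$ times the benchmark.
The second loop orients what remains for at most $6$ times the benchmark.

\subsection{Handling the generalized cost objective}

Since the guesses are built without reference to costs, line~\ref{line:verify} can use any verifying set with interventions of size at most $k$.
A cheapest one costs at most $\OPT_k$.
In line~\ref{line:layer}, we compute $U$ for the weights $\alpha w + \beta/k$ and split it into groups of at most $k$ vertices.
We then separate the vertices within each group by binary labels, as is standard for separating systems \cite{HEH13,SKDV15}.
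The factor $\log(k+1)$ is thus paid in only three batches.

\section{Conclusion and future directions}

For atomic interventions with vertex costs, the optimal competitive ratio against $\nmax$ lies between $\lfloor \log n \rfloor - 2$ and $\lceil \log n \rceil + 7$.
The result is theoretical, and it relies on ideal interventions and on exact knowledge of the essential graph.
We leave three questions open.
\begin{enumerate}
\item Is the ratio $\log n + \cO(1)$ attainable for all $k$? For $k = n^{\Omega(1)}$, our upper and lower bounds differ by a constant factor.
\item Can $\nmax$ be computed in polynomial time for weights written in unary?
\item Does a similar halving lemma hold when only a prescribed subset of the edges has to be oriented?
\end{enumerate}

\appendix

\section{Additional known results}

In this section $H$ is a connected chordal graph.
If $H$ has $r'$ maximal cliques, then it has at most $r'-1$ minimal separators.
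These are nonempty cliques and can be listed in polynomial time \cite{BP93}.

\begin{lemma}[\cite{RTL76,BDN97}]
\label{lem:lexbfs}
The order $<$ in which a lexicographic breadth-first search visits $H$ has two properties.
\begin{itemize}
\item[(L1)] The earlier neighbors of each vertex form a clique.
\item[(L2)] If $b < a < y$, $b \sim y$ and $b \not\sim a$, then some $d < b$ has $d \sim a$ and $d \not\sim y$.
\end{itemize}
\end{lemma}

The next lemma collects standard facts about orientations that begin with a clique (compare \cite{FJ86,WBL21}).
We prove it in the form we need.

\begin{lemma}
\label{lem:build}
Let $K$ be a possibly empty clique of $H$.
For a component $C$ of $H - K$, let $F_C$ be the set of vertices of $C$ that are complete to $N(C)$.
\begin{itemize}
\item[(a)] For $c \in C$ and $x \in N(C)$, there is a vertex $f(c,x) \in C$ that is adjacent to $x$ and to every neighbor of $c$ in $K$, and that lies in every convex set containing $c$ and $x$.
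\item[(b)] $F_C$ is nonempty and connected.
\item[(c)] Given an order of $K$ and a moral orientation $D_C$ of each $H[F_C]$, there is a moral orientation $D$ of $H$ in which the following edges are covered:
\begin{itemize}
\item the edges between consecutive vertices of $K$;
\item the covered edges of each $D_C$;
\item the edge from $s$ to the source of $D_C$, whenever $N(C)$ is an initial segment of $K$ ending in $s$.
\end{itemize}
If $K \neq \emptyset$, its first vertex is the source of $D$.
\end{itemize}
All these objects can be found in polynomial time.
\end{lemma}

\begin{proof}
A vertex outside an induced path that is adjacent to both ends is adjacent to the whole path.
Otherwise, two successive neighbors of it on the path would close an induced cycle of length at least four.

(a) Take a shortest path from $c$ to $x$ in $H[C \cup \{x\}]$, and let $f(c,x)$ be the vertex before $x$.
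The path is induced, and each neighbor of $c$ in $K \setminus \{x\}$ is adjacent to both its ends.

(b) By (a), a vertex of $C$ with the most neighbors in $N(C)$ lies in $F_C$.
By the opening remark, every induced path in $C$ between two vertices of $F_C$ stays in $F_C$.

(c) Let $R = K \cup \bigcup_C F_C$.
Orient $K$ by its order, each $F_C$ by $D_C$, and all edges between $K$ and $F_C$ towards $F_C$.
The parents of $c \in F_C$ are $N(C)$ together with its parents in $D_C$.
So this is a moral orientation of $H[R]$ in which the listed edges are covered.

The set $R$ is convex.
Otherwise, some induced path has nonadjacent ends in $R$ and its interior in one set $C \setminus F_C$.
The ends lie in $N(C) \cup F_C$, and being nonadjacent they both lie in $F_C$.
This contradicts the proof of (b).

While $R$ is not all of $H$, take a component $C'$ of $H - R$.
Its neighborhood is a clique, so by (b), applied to that clique, some $d \in C'$ is complete to $N(C')$.
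Add $d$ to $R$ with parent set $N(C')$.
Each new component has its neighborhood in the clique $N(C') \cup \{d\}$, so $R$ stays convex.
The orientation stays moral, and no earlier parent set changes.
\end{proof}

\section{Deferred proofs}

\subsection{The lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The class has $n$ DAGs, one for each choice of source.
All covered edges meet the source, so $\nmax = 1$.
An intervention on $v$ reveals only whether the source is $v$, lies to its left, or lies to its right.
By induction, a deterministic algorithm finishes within $j$ interventions for at most $2^{j+1} - 1$ sources.
Hence it needs $\ell = \lfloor \log n \rfloor$ interventions for some source.
For a uniformly random source, its expected number of interventions is at least $\sum_{j=0}^{\ell-1} (1 - 2^{j+1}/n) \geq \ell - 2$.
Averaging over the random choices extends this bound to randomized algorithms.
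\end{proof}

\subsection{Halving with one verification}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
By Theorem~\ref{thm:hb}, $G^*$ orients $H$ morally, and each vertex of $P$ is a parent of all of $Z$.
Hence $P$ is a clique.
If $Z \cup P$ is not convex, some induced path of $H$ has both ends in $Z \cup P$ and a nonempty interior outside it.
The ends are nonadjacent, so they lie in $Z$.
The interior avoids $P$, so in $G^*$ both end edges point into the interior.
The path therefore contains a v-structure, a contradiction.
\end{proof}

We prove Lemma~\ref{lem:halving} in four steps.

\subsubsection*{Step 1: Ordering a clique}

\begin{lemma}
\label{lem:order}
Let $p,q$ be nonnegative functions on a finite set $K$, let $s$ maximize $p$, and suppose $q(s) = 0$.
One can find in polynomial time $\lambda \in [0,1]$ and an order of $K$ starting with $s$ such that $p_\lambda = (1-\lambda) p + \lambda q$ satisfies $p_\lambda(J) \leq p_\lambda(K)/2$ for every $J \subseteq K$ without two consecutive elements.
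\end{lemma}

\begin{proof}
Let $a_1 = p_\lambda(s)$, and let $a_2 \geq a_3 \geq \cdots$ be the other values of $p_\lambda$, padded with zeros.
The function $\varphi(\lambda) = a_1 - a_2 + a_3 - \cdots$ is continuous and piecewise linear with $\cO(|K|^2)$ pieces.
We have $\varphi(0) \geq 0$ since $s$ maximizes $p$, and $\varphi(1) \leq 0$ since $q(s) = 0$.
Take a zero $\lambda$ of $\varphi$ and the corresponding order.
The odd and the even positions then each carry $p_\lambda(K)/2$.

If $s \notin J$, then $J$ uses at most one position from each of $\{2,3\}, \{4,5\}, \ldots$, so $p_\lambda(J) \leq a_2 + a_4 + \cdots$.
If $s \in J$, then $J$ avoids position $2$ and uses at most one position from each of $\{3,4\}, \{5,6\}, \ldots$, so $p_\lambda(J) \leq a_1 + a_3 + \cdots$.
\end{proof}

\subsubsection*{Step 2: Projecting onto a clique}

Let $H$ be connected and chordal.
A \emph{load} $\mu$ on $H$ is a finite list of \emph{tokens}, each a nonempty clique with a nonnegative mass.
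We write $m$ for the total mass and $\mu(C)$ for the mass of the tokens that \emph{meet} $C$.
A vertex set is \emph{$\mu$-large} if the tokens \emph{contained} in it have mass more than $m/2$.

Let $K$ be a nonempty clique.
A component $C$ of $H - K$ is \emph{light} if
\[
\mu(C) \leq \tfrac12 \sum_{C'} \mu(C'),
\]
where $C'$ ranges over the full components of $H - N(C)$, including $C$.
This condition depends on $C$ but not on $K$.
It implies $\mu(C) \leq m/2$, since a token meets at most one component of $H-N(C)$.
We call $K$ \emph{balanced} if all components of $H - K$ are light.
We will use the following observation twice.
\begin{equation}
\label{eq:nonfull}
\text{If $S \subseteq K$, every component of $H - S$ that is not full is a component of $H - K$.}
\end{equation}
It holds because a component that meets $K \setminus S$ is full.

\begin{lemma}
\label{lem:balanced}
A balanced maximal clique can be found in polynomial time.
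\end{lemma}

\begin{proof}
Start from any maximal clique $K$.
If it is not balanced, choose among the components that are not light one, $C$, with $N(C)$ inclusion-minimal.
Move to a maximal clique $K'$ containing $N(C)$ and a vertex of $F_C$.
Then $K' \subseteq N(C) \cup C$.
Each component of $H - K'$ is therefore a proper subset of $C$ or a component of $H - N(C)$ other than $C$.
Among the latter, the full ones are light because $C$ is not.
The others are light by \eqref{eq:nonfull} and minimality.
So the chosen component shrinks at every move.
\end{proof}

The \emph{trace} of a token on $K$ is the token itself if it lies in $K$, and is $N(C)$ if it meets a component $C$ of $H - K$.
A trace is a nonempty subset of $K$ that includes all vertices of the token in $K$.

\begin{lemma}
\label{lem:project}
Let $K$ be a balanced clique, not necessarily maximal.
In polynomial time one can lower the masses of the tokens, to a new total $m'$, so that the following holds.
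For every convex $\mu$-large set $R$, the tokens whose trace lies in $R$ have lowered mass more than $m'/2$.
\end{lemma}

\begin{proof}
Relative to a component $C$ of $H-K$, every token is of exactly one of three kinds.
It meets $C$, or it is \emph{inner}, meaning that its trace is a proper subset of $N(C)$, or otherwise it is a \emph{rival}.
A token meeting another full component of $H - N(C)$ has a trace that equals $N(C)$ or includes a vertex of $K \setminus N(C)$, so it is a rival.
As $C$ is light, its rivals have mass at least $\mu(C)$.

\emph{Leaks.}
Say that a convex set $R$ \emph{leaks into $C$} if $R$ meets $C$ but misses some $x \in N(C)$.
In that case $R$ contains no $z \in K \setminus N(C)$, since a shortest path from $R \cap C$ to $z$ in $H[C \cup \{x,z\}]$ would pass through $x$.
So $R \cap K \subsetneq N(C)$.
Moreover, $R$ cannot leak into a second component $C'$, missing $x' \in N(C')$.
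A shortest path from $R \cap C$ to $R \cap C'$ in $H[C \cup C' \cup \{x,x'\}]$ would pass through $x$ or $x'$.

A token contained in $R$ has its trace in $R$ unless it meets the component into which $R$ leaks.
Thus, if $R$ leaks into $C$, it contains no rival of $C$.
Call $C$ \emph{dangerous} if its inner tokens have mass more than $m/2 - \mu(C)$.
A convex $\mu$-large set can leak only into a dangerous component.
If there is none, we may keep all masses unchanged.

\emph{Lowering the masses.}
Otherwise let $C_0$ be a dangerous component maximizing $\mu(C_0)$.
Let $\delta$ be the sum of $\mu(C)$ over all dangerous $C$, and put $\xi = \max\{0, 2\mu(C_0) - \delta\}$.
Then
\begin{equation}
\label{eq:xi}
\xi \leq \mu(C_0), \qquad \text{and} \qquad \mu(C) + \xi \leq \mu(C_0) \text{ for every dangerous } C \neq C_0 .
\end{equation}
Give mass zero to all tokens that meet a dangerous component.
The rivals of $C_0$ still have mass at least $\mu(C_0) - (\delta - \mu(C_0))$, so we can remove a further mass $\xi$ from them.
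Now $m' \leq m - 2\mu(C_0)$.
Given a convex $\mu$-large $R$, it suffices to find tokens with trace in $R$ whose lowered mass exceeds $m/2 - \mu(C_0)$.

\textbf{Case 1}: no dangerous $C$ has $N(C) \subseteq R$.
Then $R$ meets a dangerous component only by leaking into it.
The mass removed from tokens contained in $R$ is at most $\xi$ if $R$ does not leak, and at most $\mu(C) + \xi$ if it leaks into $C \neq C_0$.
It is at most $\mu(C_0)$ if $R$ leaks into $C_0$, because $R$ then contains no rival of $C_0$.
By \eqref{eq:xi}, the tokens contained in $R$ keep mass more than $m/2 - \mu(C_0)$.
Those with positive lowered mass avoid all dangerous components, so their traces lie in $R$.

\textbf{Case 2}: some dangerous $C$ has $N(C) \subseteq R$.
Choose one with $N(C)$ inclusion-minimal.
Its inner tokens have their traces in $R$, and by minimality they meet no dangerous component.
Their original mass exceeds $m/2 - \mu(C)$.
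They lose nothing if $C = C_0$, and at most $\xi$ otherwise.
Now apply \eqref{eq:xi}.
\end{proof}

A \emph{projection} of $\mu$ onto a balanced clique $K$ is a function $p$ on $K$ obtained by placing the lowered mass of each token on any one vertex of its trace.
By Lemma~\ref{lem:project},
\begin{equation}
\label{eq:projection}
p(R \cap K) > p(K)/2 \quad \text{for every convex $\mu$-large set } R .
\end{equation}

\subsubsection*{Step 3: Halving convex sets}

\begin{lemma}
\label{lem:convex}
Given a load $\mu$ of total mass $m$ on a connected chordal graph $H$, one can find in polynomial time a moral orientation $D$, with source $s$, that has the following property.
If a convex set $R$ contains no covered edge of $D$, then the tokens contained in $R$ and different from $\{s\}$ have mass at most $m/2$.
\end{lemma}

\begin{proof}
We use induction on the number of vertices, the case of one vertex being trivial.
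Let $K$ be a balanced maximal clique.
A component $C$ of $H - K$ is \emph{pendant at $v$} if $N(C) = \{v\}$.
Form a load $\hat\mu$ by replacing, for each $v \in K$, every token that meets a component pendant at $v$ by a token $\{v\}$ of the same mass.

The clique $K$ is balanced for $\hat\mu$.
Pendant components now have mass zero.
If $C$ is not pendant, the masses of the full components of $H - N(C)$ are unchanged.
Indeed, a component pendant at $v \notin N(C)$ lies in the same component of $H-N(C)$ as $v$, and one pendant at $v \in N(C)$ is itself a component of $H - N(C)$ that is not full.

\emph{Two projections.}
Let $p$ be a projection of $\hat\mu$ onto $K$, and let $s$ maximize $p$.
Let $\tau$ be the $\hat\mu$-mass of the tokens equal to $\{s\}$.
For $t \in [0,\tau]$, obtain $\mu_t$ from $\hat\mu$ by scaling these tokens to total mass $t$.
Let $t^*$ be the least $t$ for which $K$ is balanced for $\mu_t$.
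It exists because balance is a system of non-strict linear inequalities in $t$ that holds at $\tau$.
We construct a nonnegative function $q$ on $K$ with $q(s) = 0$ such that $q(R \cap K) > q(K)/2$ for every convex $\mu_{t^*}$-large $R$.

If $t^* = 0$, no token of positive mass has trace $\{s\}$.
We let $q$ be a projection of $\mu_0$ onto $K$ that places nothing on $s$.

If $t^* > 0$, some component $C$ is light with equality at $t^*$ and is not light for smaller $t$.
Since $\mu_t(C)$ does not depend on $t$, the vertex $s$ lies in a full component of $H - N(C)$.
In particular, $s \notin N(C)$.
The clique $N(C)$ is balanced for $\mu_{t^*}$.
Its full components are light because $C$ has exactly half of their mass, and its other components are light by \eqref{eq:nonfull}.
We let $q$ be a projection of $\mu_{t^*}$ onto $N(C)$, extended by zero to $K$.

\emph{The orientation.}
Order $K$ by Lemma~\ref{lem:order}, so that $s$ is first.
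For each $C$ pendant at $s$, define a load on $H[F_C]$ as follows.
For every original token meeting $C$, pick one of its vertices $c \in C$ and create a token $\{f(c,s)\}$ of the same mass.
Obtain $D_C$ from this load by induction.
Choose the remaining $D_C$ arbitrarily, and let $D$ be given by Lemma~\ref{lem:build}(c).

\emph{Correctness.}
Suppose that $R$ violates the claim.
It cannot lie inside one component of $H - K$, since these are light for $\mu$.
So $R$ meets $K$.
Being connected, it contains $v$ whenever it meets a component pendant at $v$.
Hence tokens contained in $R$ are still contained in $R$ after the replacement.
Let $h$ be the $\hat\mu$-mass of the tokens contained in $R$ and different from $\{s\}$.

If $s \notin R$, then $R$ meets no component pendant at $s$, so $h > m/2$.

If $s \in R$, let $C$ be pendant at $s$.
The set $R \cap F_C$ is convex in $H[F_C]$ and contains no covered edge of $D_C$.
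It also avoids the source of $D_C$, which is joined to $s$ by a covered edge.
If an original token meeting $C$ lies in $R$, then so does its vertex $f(c,s)$.
By induction, such tokens have mass at most $\mu(C)/2$.
Summed over all $C$ pendant at $s$, this is at most $\tau/2$.
Therefore $h > (m - \tau)/2$.

For $t \in [0,\tau]$, the $\mu_t$-mass contained in $R$ is $h$ in the first case and $h + t$ in the second.
In both cases it exceeds half of the total $m - \tau + t$.
Taking $t = \tau$ and $t = t^*$ shows that $R \cap K$ carries more than half of $p$ and more than half of $q$, and hence more than half of $p_\lambda$.
But $R \cap K$ has no two consecutive vertices, which contradicts Lemma~\ref{lem:order}.

\emph{Running time.}
The recursive calls are on disjoint subsets of $H - K$, so the total number of calls is at most the number of vertices.
Every call receives only masses from the original input.
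\end{proof}

\subsubsection*{Step 4: Accounting for the parents}

\begin{proof}[Proof of Lemma~\ref{lem:halving}]
Let $B$ be the set of vertices that belong to $S$ for more than half of the marks $(S,e)$.
Two majorities intersect, so $B$ is a clique.
Call a pair $(P,R)$, with $R$ convex and $P \subseteq R$, \emph{large} if more than half of the marks survive in it.
For a large pair, each vertex of $P$ lies in $S$ for all surviving marks, and each vertex of $B$ lies in $S$ for some surviving mark.
Hence
\begin{equation}
\label{eq:sandwich}
P \subseteq B \subseteq R .
\end{equation}
If $B = \emptyset$, every large pair has $P = \emptyset$, and it suffices to apply Lemma~\ref{lem:convex} with one token $e$ of unit mass per mark.
So assume $B \neq \emptyset$.
We use the notation of Lemma~\ref{lem:build} with $K = B$.

\emph{Three types of marks.}
The \emph{witness set} of a mark $(S,e)$ is $W = (B \setminus S) \cup (B \cap e)$.
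If the mark survives in a large pair, then $W \subseteq R \setminus P$, by \eqref{eq:sandwich} and the definition of survival.
A mark has \emph{type 1} if $|W| \geq 2$.

Otherwise $e$ has an endpoint $c$ in some component $C$ of $H - B$.
Since $B \setminus W \subseteq S$, the vertex $c$ is complete to $B \setminus W$.
So $B \setminus W \subseteq N(C) \subseteq B$, which leaves two possibilities.
\begin{itemize}
\item \emph{Type 2}: $W = \{x\}$ and $N(C) = B$.
Then $f(c,x) \in F_C$, and $f(c,x) \in R$ whenever the mark survives in a large pair $(P,R)$.
\item \emph{Type 3}: $N(C) = B \setminus W$.
A vertex of $e \cap B$ would lie in both $W$ and $N(C)$.
Hence $e \subseteq C$, and so $e \subseteq F_C$ because $S \cup e$ is a clique.
\end{itemize}

\emph{The orientation.}
Define $p$ on $B$ by letting each mark of type 1 or 2 place one unit on a vertex of its witness set.
Let $s$ maximize $p$.
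Partition $\cM$ into the type 2 marks with witness set $\{s\}$, denoted $\cM_s$, the other marks of types 1 and 2, denoted $\cM_B$, and the type 3 marks, denoted $\cM_F$.
Define $q$ by letting each mark of $\cM_B$ place one unit on a witness other than $s$.
Take $\lambda$ and an order of $B$ from Lemma~\ref{lem:order}, and \emph{reverse} the order so that $s$ is last.

Put loads on the graphs $H[F_C]$ as follows.
Each mark of $\cM_F$ contributes the token $e$ with mass $1$.
Each mark of $\cM_s$ contributes the token $\{f(c,s)\}$ with mass $\lambda$.
Obtain the orientations $D_C$ from Lemma~\ref{lem:convex}, and then $D$ from Lemma~\ref{lem:build}(c).

\emph{Correctness.}
Suppose that $(P,R)$ is large and that $R \setminus P$ contains no covered edge of $D$.
Let $h_s, h_B, h_F$ count the surviving marks in $\cM_s, \cM_B, \cM_F$.
The set $J = B \setminus P$ has no two consecutive vertices.
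It contains the witness sets of all surviving marks, so $p(J) \geq h_B + h_s$ and $q(J) \geq h_B$.
Lemma~\ref{lem:order} gives
\begin{equation}
\label{eq:inside}
h_B + (1-\lambda) h_s \leq \tfrac12 \bigl( |\cM_B| + (1-\lambda) |\cM_s| \bigr).
\end{equation}

By \eqref{eq:sandwich}, $R \cap F_C$ is disjoint from $P$.
It is thus a convex subset of $H[F_C]$ that contains no covered edge of $D_C$.
Every token contributed by a surviving mark lies in $R$, and we claim that it is not the singleton of the source of its $D_C$.
For $\cM_F$ this is clear, as the token is an edge.
If a mark of $\cM_s$ survives, then $s \in R \setminus P$, and its component has $N(C) = B$.
The edge from $s$ to the source of $D_C$ is then covered, so this source is not in $R$.
Summing the bound of Lemma~\ref{lem:convex} over all $C$ now gives
\begin{equation}
\label{eq:outside}
h_F + \lambda h_s \leq \tfrac12 \bigl( |\cM_F| + \lambda |\cM_s| \bigr).
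\end{equation}
Adding \eqref{eq:inside} and \eqref{eq:outside} shows that at most $|\cM|/2$ marks survive, a contradiction.
\end{proof}

\subsection{A competitive adaptive search algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:marks}]
Fix an order $<$ on $H$ as in Lemma~\ref{lem:lexbfs}.
For each minimal separator $S$ of $H$, with last vertex $y$, put into $\cM_H$ those of the following marks that are defined:
\begin{itemize}
\item[(i)] $(S, \{y', y\})$, where $y'$ is the second to last vertex of $S$;
\item[(ii)] $(S, \{b, y\})$, where $b$ is the first among the earlier neighbors of $y$ outside $S$.
\end{itemize}
In (ii), $S \cup \{b\}$ is a clique by (L1).
There are at most $2(r-1)$ marks.

\emph{Constructing the layers.}
Let $Z$ be a current chain component, and write $P = P_Z$ and $R = Z \cup P$.
By Lemma~\ref{lem:shape}, $R$ is convex in $H$.
In this proof, $N(C)$ denotes the neighborhood in $H[R]$.
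For $C \subseteq Z$, it is the neighborhood in $Z$ together with $P$.

Start from $A_0 = \emptyset$, and note that $N(Z) = P$ is a clique.
Suppose that $N(C)$ is a clique for every component $C$ of $Z - A_j$.
Scan each such $C$ in increasing order, and accept a vertex if it is complete to $N(C)$ and to the vertices of $C$ accepted so far.
The accepted set $K_C$ is nonempty by Lemma~\ref{lem:build}(b).
Let $A_{j+1} = A_j \cup \bigcup_C K_C$.
Each component of $C - K_C$ has its neighborhood in the clique $N(C) \cup K_C$.
So the construction can continue, and all $A_j$ are convex in $Z$.
It remains to show that some mark is live in $Z$ if $A_3 \neq Z$.

If $A_3 \neq Z$, there are components $C_j$ of $Z - A_j$ with $Z = C_0 \supset C_1 \supset C_2 \supset C_3$.
Write $S_j = N(C_j)$ and $K_j = K_{C_j}$.
Then $S_{j+1}$ lies in the clique $S_j \cup K_j$, and it meets $K_j$ because $C_j$ is connected.
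We show by induction on $j \in \{1,2,3\}$ that
\begin{itemize}
\item[(F1)] each $c \in C_j$ has a non-neighbor $a < c$ in $S_{j-1} \cup K_{j-1}$;
\item[(F2)] all of $S_j$ precedes all of $C_j$.
\end{itemize}
For (F1), $c$ was rejected in the scan of $C_{j-1}$.
So it has a non-neighbor that was accepted earlier, or one in $S_{j-1}$.
The latter is impossible for $j = 1$, and for $j > 1$ it precedes $c$ by (F2) for $j-1$.

For (F2), let $x \in S_j$ and let $c \in C_j$ be a neighbor of $x$.
If $c < x$, then $c$ and the vertex $a$ from (F1) are nonadjacent earlier neighbors of $x$, contrary to (L1).
So $x$ precedes its neighbors in $C_j$.
Any vertex of $C_j$ is reached from $x$ by an induced path through $C_j$.
This path starts upwards in the order, and by (L1) it has no interior local maximum.
It is therefore increasing, which proves (F2).

\emph{Finding a live mark.}
Let $S = S_3$, so that $P \subseteq S \subseteq R$.
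Take $c \in C_3$ complete to $S$, and take its non-neighbor in $S_2 \cup K_2$ from (F1).
That vertex lies outside $S \cup C_3$ and is also complete to $S$.
The set $S$ separates these two vertices in $H[R]$, and by convexity also in $H$.
Thus $S$ is a minimal separator of $H$.

By (F2), the last vertex $y$ of $S$ lies in $K_2$.
Pick $x \in S_2 \cap K_1$.
Then $x \sim y$ and $x < y$, and all of $P \subseteq S_1$ precedes $x$.

\textbf{Case 1}: $x \in S$.
The last two vertices of $S$ come after all of $P$, so mark (i) of $S$ is live.

\textbf{Case 2}: $x \notin S$.
Then mark (ii) is defined, and $b \leq x$.
Since $b \notin S$, we have $b \notin P$, so it suffices to prove $b \in R$.
By (F1) for $y \in C_2$, there is $a \in S_1 \cup K_1$ with $a < y$ and $a \not\sim y$.
This vertex lies in $R$, differs from $x$ and $b$, and is adjacent to $x$.
If $a \sim b$, then $a, b, y$ is an induced path, so $b \in R$.

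Suppose $a \not\sim b$.
Then $b \neq x$, so $b < x$, and $b \sim x$ by (L1) at $y$.
By (L1) at $x$ we cannot have $a < x$.
Hence $b < x < a < y$, and (L2) gives $d < b$ with $d \sim a$ and $d \not\sim y$.
Now (L1) at $a$ gives $d \sim x$, and (L1) at $x$ gives $d \sim b$.
So $a, d, b, y$ is an induced path, and again $b \in R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
Let $Y \subseteq Z$ be a current chain component, and write $A_j$ for $A_j(Z)$.
Then $|Y \cap A_j| \leq 1$.
Otherwise, an induced path in $Y$ between two vertices of $A_j$ would give an unoriented edge inside the convex set $A_j$.

If $Y \cap A_{j+1}$ is nonempty, it consists of a vertex $v$ and cliques $T_1, \ldots, T_t$ of neighbors of $v$ that lie in distinct components of $Y - v$.
To see this, suppose first that $Y \cap A_j = \emptyset$.
Then $Y$ lies in one component of $Z - A_j$, so $Y \cap A_{j+1}$ is a clique, and any of its vertices serves as $v$.
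Suppose next that $Y \cap A_j = \{v\}$.
As $Y$ is connected, each component $C$ of $Z - A_j$ that meets $Y$ has $v \in N(C)$.
We take the nonempty sets $Y \cap A_{j+1} \cap C$ as the $T_i$.

Order each $T_i$ by decreasing weight.
Apply Lemma~\ref{lem:build}(c) to $Y$ with $K = \{v\}$, where the set $F_C$ containing $T_i$ is itself oriented by Lemma~\ref{lem:build}(c) with $K = T_i$.
In the resulting orientation, $v$ followed by $T_i$ is a path of covered edges for every $i$.
Give the components with $Y \cap A_{j+1} = \emptyset$ any moral orientation, and patch everything into $G \in [G^*]$.
Let $U_0$ be a minimum weight vertex cover of the covered edges of $G$, so that $w(U_0) \leq \nmax$.

We build $U$ separately in each $Y$ that meets $A_{j+1}$.
Let $w_1 \geq w_2 \geq \cdots$ be the weights in $T_i$, padded with zeros.

\textbf{Case 1}: $v \in U_0$.
Put into $U$ the vertex $v$ and all but the first vertex of each $T_i$.
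The cover meets the edges at positions $\{1,2\}, \{3,4\}, \ldots$ of $T_i$.
So $w(U_0 \cap T_i) \geq w_2 + w_4 + \cdots \geq (w(T_i) - w_1)/2$.

\textbf{Case 2}: $v \notin U_0$.
Put all of each $T_i$ into $U$.
The cover contains the first vertex of $T_i$ and meets the edges at positions $\{2,3\}, \{4,5\}, \ldots$.
So $w(U_0 \cap T_i) \geq w_1 + w_3 + \cdots \geq w(T_i)/2$.

In both cases $U$ meets every edge inside $Y \cap A_{j+1}$, and $w(U \cap Y) \leq 2 w(U_0 \cap Y)$.
Summing over $Y$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider one round of the first loop.
Let $Z$ be a chain component before the round and $Z' \subseteq Z$ one after it.
Let $P'$ be the set of parents of $Z'$ in $Z \setminus Z'$, so that $P_{Z'} = P_Z \cup P'$.
If $(S,e)$ is live in $Z'$, then
\[
P_Z \cup P' \subseteq S \subseteq Z' \cup P_Z \cup P' \qquad \text{and} \qquad e \subseteq Z' .
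\]
Hence $(S,e)$ was live in $Z$, and $(S \setminus P_Z, e)$ survives in $(P', Z' \cup P')$.
By Lemma~\ref{lem:shape}, $Z' \cup P'$ is convex in $Z$.

The covered edges of the orientation chosen for $Z$ are covered in the guess $G$.
By Theorems~\ref{thm:covered} and~\ref{thm:hb}, they are oriented during the round, so $Z'$ contains none of them.
Lemma~\ref{lem:halving} therefore shows that $Z'$ has at most half as many live marks as $Z$.

After $\lceil \log r \rceil + 1$ rounds, each component has at most $2(r-1)/(2r) < 1$ live marks.
So the layerings of Lemma~\ref{lem:marks} exist.
By induction, step $j$ of the second loop leaves all edges inside the sets $A_{j+1}(Z)$ oriented.
Since $A_3(Z) = Z$, the algorithm recovers $G^*$.

Each round of the first loop costs $\overline{\nu}_1(G) \leq \nmax$, and each of the three later steps costs at most $2\nmax$.
The total is at most $(\lceil \log r \rceil + 7) \cdot \nmax$, and every step takes polynomial time.
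\end{proof}

\subsection{Handling the generalized cost objective}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume that $\cE(G^*)$ has an unoriented edge, so that $\OPT_k \geq \beta$.
The analysis of the first loop used only that the covered edges of the guess are separated.
With cheapest verifying sets among those with members of size at most $k$, this loop costs at most $(\lceil \log r \rceil + 1) \cdot \OPT_k$.

Put $w' = \alpha w + \beta/k$.
If $\cI$ is a verifying set for $G$ with members of size at most $k$, its union covers the covered edges of $G$ and has $w'$-weight at most $\cost(\cI)$.
So the atomic benchmark for $w'$ is at most $\OPT_k$, and Lemma~\ref{lem:layer} applied to $w'$ gives $w'(U) \leq 2\OPT_k$.

Split $U$ into $\lceil |U|/k \rceil$ groups of size at most $k$.
Within each group, assign distinct nonzero binary labels of length $\ell = \lceil \log(k+1) \rceil$.
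For each group and each position, intervene on the members of the group whose label has a $1$ there.
This separates every edge that meets $U$, and it costs at most
\[
\ell \bigl( \alpha w(U) + \beta \lceil |U|/k \rceil \bigr) \leq \ell \bigl( w'(U) + \beta \bigr) \leq 3 \ell \cdot \OPT_k .
\]
The three layers thus cost at most $9\ell \cdot \OPT_k$, which proves the first claim.

For the second claim, it suffices to approximate the cheapest verifying set of a given $G$ within a factor $1+\varepsilon$.
We take the better of two candidates.

The first is the solution of \cite{CSB22} with additive error $2\beta$.
Take a minimum $w'$-weight vertex cover $U_0$ of the forest of covered edges, and properly two-color the forest.
Split each color class of $U_0$ into sets of size at most $k$, using at most $|U_0|/k + 2$ sets in all.
This is a verifying set of cost at most $w'(U_0) + 2\beta$.
It is within a factor $1+\varepsilon$ of optimal if an optimal solution has at least $2/\varepsilon$ members.

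The second is the best verifying set with $j < 2/\varepsilon$ members.
Such a set is a labeling of the forest by $\{0,1\}^j$ in which adjacent vertices get different labels and each position has at most $k$ ones.
Dynamic programming over subtrees, recording the label of the root and the number of ones in each position, finds a cheapest labeling in polynomial time for fixed $j$.
\end{proof}

\subsection{Computing the benchmark}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
It is NP-complete to decide whether positive integers $a_1, \ldots, a_{2h}$ can be split into two sets of size $h$ with equal sums \cite[problem SP12]{GJ79}.
Let $T = \sum_i a_i$.
Take a complete graph with vertex weights $T + a_i$, of total weight $W$.
The DAGs in its class are the vertex orders, and their covered edges join consecutive vertices.
We claim that $\nmax \geq W/2$ if and only if a split exists.

In any order, the odd positions and the even positions are both vertex covers.
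If the verification cost is at least $W/2$, both have weight exactly $W/2$, which gives a split.

Conversely, let $\{x_i\}$ and $\{y_i\}$ be the two sides of a split.
Index the pairs $(x_i,y_i)$ so that $w(y_i) - w(x_i)$ is non-increasing.
The partial sums $g_i = \sum_{j \leq i} (w(y_j) - w(x_j))$ then lie in $[0,T]$, and $g_0 = g_h = 0$.
In the order $x_1, y_1, \ldots, x_h, y_h$, give the edge $x_i y_i$ the value $w(x_i) - g_{i-1} \geq 0$ and the edge $y_i x_{i+1}$ the value $g_i$.
The weight of each vertex is the sum of the values on its incident covered edges.
Every vertex cover therefore weighs at least the sum of all values, which is $W/2$.
\end{proof}

\end{document}
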